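# CONVERGENCE OF VECTOR-VALUED ReLU NETWORKS WITH NEAR-OPTIMAL WIDTH AND RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How wide a network must be for first-order methods to fit its training set is a basic question in learning theory. For two-layer ReLU networks with $n$ outputs, recent work proved that $\widetilde O(Nn/\lambda)$ neurons let gradient descent (GD) converge in $O(n\kappa\log\frac1\epsilon)$ iterations, and Nesterov's accelerated gradient (NAG) in $O(\sqrt{n\kappa}\log\frac1\epsilon)$. Here $N$ is the sample size, and $\lambda$ and $\kappa$ are the smallest eigenvalue and condition number of the limiting neural tangent kernel (NTK). We determine how much of this dependence on $n$ is necessary. With the same initialization scheme, width $O(\|X\|^2(n+\log N)/\lambda)$ gives $O(\kappa\log\frac1\epsilon)$ and $O(\sqrt\kappa\log\frac1\epsilon)$ iterations, where the input matrix always satisfies $\|X\|^2\le N$. The factor $n$ can also be removed from the width. For every output dimension, $O(N/\lambda)$ neurons, with no logarithmic factor, give convergence in polynomially many iterations. With a twinned initialization, $\widetilde O(N/\lambda)$ neurons give $\widetilde O(N\lambda^{-3}\log\frac1\epsilon)$ iterations of GD, with a square-root speedup for NAG. In the kernel regime, both width thresholds and the rate between them are worst-case optimal up to logarithms.

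## 1 INTRODUCTION

Sufficiently wide neural networks can be trained to zero loss, and a width linear in the sample size has long been expected to suffice. For two-layer ReLU networks with one output and arbitrary inputs, the NTK analysis was sharpened from $N^6\lambda^{-4}$ (Du et al., 2018) to $N^4\lambda^{-4}$ (Song & Yang, 2019) and $N^2\lambda^{-2}$ (Munteanu et al., 2022). The paper *Convergence of Near-Linear Width ReLU Networks with Unbalanced Initialization*, cited below as [NLW], reached $\widetilde O(Nn/\lambda)$ for $n$ outputs sharing a hidden layer.

That result pays for the output dimension in both the width and the rate. Its authors trace the factor in the rate to the top eigenvalue of the empirical kernel, and suggest that it is necessary. They also note that their initial kernel needs only $\|X\|^2$ in place of $N$, a saving that their convergence proof loses.

We remove the factor $n$ from the rate and keep this saving throughout training. We then show that the width too can be made independent of $n$, and identify what this costs in iterations. Our contributions are the following.

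- **A smaller width and a faster rate:** Width $O(\|X\|^2(n+\log N)/\lambda)$ gives the rates of the limiting kernel, $\kappa$ for GD and $\sqrt\kappa$ for NAG (Theorem 3.1).
- **Width independent of the output dimension:** Width $\widetilde O(N/\lambda)$ gives the rate $\widetilde O(N/\lambda^3)$ under a twinned initialization (Theorem 3.2). Under the initialization of [NLW], width $O(N/\lambda)$ gives a polynomial rate (Theorem 3.3).
- **Matching lower bounds:** For some inputs, and up to logarithms, kernel-regime training fails below width $N/\lambda$ and cannot beat the rate $N/\lambda^3$ below width $Nn/\lambda$ (Theorem 4.1).
- **Low-rank responses:** For responses of rank $r$, one can replace $n$ by $r$ with no dependence on their condition number $\kappa_r$ (Corollary 5.1).

Table 1: Guarantees for arbitrary inputs, at constant failure probability and suitable initialization scales. Complexity $Q$ means $O(Q\log\frac1\epsilon)$ iterations of GD and $O(\sqrt Q\log\frac1\epsilon)$ of NAG.

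| Output | Result | Initialization | Sufficient width | $Q$ |
|---|---|---|---|---|
| Scalar | Munteanu et al. (2022), GD | Coupled | $\widetilde O(N^2/\lambda^2)$ | $N^2/\lambda^2$ |
| Vector | [NLW] | Gaussian | $\widetilde O(Nn/\lambda)$ | $n\kappa$ |
| | Theorem 3.1 | Gaussian | $O(\lVert X\rVert^2(n+\log N)/\lambda)$ | $\kappa$ |
| | Theorem 3.2 | Twinned | $\widetilde O(N/\lambda)$ | $N\lambda^{-3}\log N$ |
| | Theorem 3.3 | Gaussian | $O(N/\lambda)$ | $(N/\lambda)^6$ |
| Rank $r$ | [NLW], NAG | Sketched | $\widetilde O(Nr\kappa_r^2/\lambda)$ | $r\kappa\kappa_r^2$ |
| | Corollary 5.1 | Subspace | $O(\lVert X\rVert^2(r+\log N)/\lambda)$ | $\kappa$ |

### 1.1 ADDITIONAL RELATED WORKS

**Initialization and training regimes.** Coupling neurons to cancel the initial output is used by Daniely (2020) and Munteanu et al. (2022), and we take its unbalanced Gaussian form from [NLW]. Like those works, ours concerns the lazy regime of Chizat et al. (2019). Our GD analysis adapts the Jacobian perturbation argument of Oymak & Soltanolkotabi (2020). Acceleration at larger polynomial widths was proved by Wang et al. (2021) and Liu et al. (2022).

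**Width and NTK eigenvalues.** For one output, the initial NTK is known to be nonsingular at width about $\|X\|^2/\lambda$ (Karhadkar et al., 2024; see Montanari & Zhong, 2022, for random inputs). [NLW] extends this lower bound to vector outputs. Our two-sided bound uses the moment comparison method of Haagerup & Thorbjørnsen (1999) and Buchholz (2001).

**Random features.** The output layer offers a route to widths independent of $n$. Nguyen (2021) proves convergence at width $N$ provided that the initial feature matrix has full rank. For random weights, matrix concentration bounds its smallest singular value at width $\widetilde O(N/\lambda_G)$, where $\lambda_G$ is the smallest eigenvalue of the conjugate kernel (Oymak & Soltanolkotabi, 2020; Nguyen, 2021; Karhadkar et al., 2024). This eigenvalue can be $\widetilde O(\lambda^3)$, as Appendix F shows. Agarwal et al. (2021) and Becchetti et al. (2026) give widths at which random features have full rank on separated inputs. We claim no novelty for full rank itself. An iteration bound needs quantitative conditioning, which we prove at width $N/\lambda$.

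**Techniques.** Bubeck et al. (2020) use two nearby neurons to simulate a derivative, an idea that underlies our twins. Diagonal dominance of Hadamard powers appears in Panigrahi et al. (2020). Isolating one activation boundary on disjoint events goes back to Li & Liang (2018) and Zou & Gu (2019). The passage from small-ball estimates to singular values follows Koltchinskii & Mendelson (2015).

## 2 PRELIMINARIES

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot,\otimes$ for Hadamard and Kronecker products. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $N\ge2$ and $\delta\in(0,1)$.

The inputs are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and the responses are $Y=(y_1,\dots,y_N)\in\mathbb R^{n\times N}$. The parameters are $\theta=(V,W)$, where $V\in\mathbb R^{n\times2m}$, $W\in\mathbb R^{d\times2m}$ and $\|\theta\|^2=\|V\|_F^2+\|W\|_F^2$. With $\sigma(z)=\max(z,0)$, the output and loss are
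$$F(\theta)=V\sigma(W^\top X),\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)-Y\|_F^2 .$$
We identify $n\times N$ matrices with vectors in $\mathbb R^{Nn}$.

**Assumption 2.1.** All inputs have norm $1$ and all responses have norm at most $1$.

### 2.1 GRADIENT DESCENT AND NESTEROV'S ACCELERATION

Define the Jacobian by
$$J(\theta)[\dot V,\dot W]=\dot V\sigma(W^\top X)+V\big(\mathbb 1[W^\top X\ge0]\odot\dot W^\top X\big),$$
and set $\nabla\mathcal L(\theta)=J(\theta)^\top(F(\theta)-Y)$. As in [NLW], both layers are trained by
$$\theta_{t+1}=(1+\beta)\big(\theta_t-\eta\nabla\mathcal L(\theta_t)\big)-\beta\big(\theta_{t-1}-\eta\nabla\mathcal L(\theta_{t-1})\big),\qquad\theta_{-1}=\theta_0. \tag{1}$$
Let $J_0=J(\theta_0)$, and let $L$ and $\mu$ be the largest and smallest eigenvalues of $J_0J_0^\top$. We always take $\eta=1/L$. GD uses $\beta=0$, and NAG uses $\beta=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.

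We say that training from $\theta_0$ has **complexity $Q$** if $\mu>0$ and the following holds for every $Y$ allowed by Assumption 2.1 and every $\epsilon\in(0,\frac12)$:
$$\mathcal L(\theta_T)\le\epsilon\,\mathcal L(\theta_0)\quad\text{for all}\quad T\ge\begin{cases}CQ\log(1/\epsilon)&\text{under GD},\\ C\sqrt Q\log(1/\epsilon)&\text{under NAG}.\end{cases}$$

### 2.2 LIMITING AND EMPIRICAL KERNELS

Let $S=X^\top X$, $D(w)=\operatorname{diag}(\mathbb 1[X^\top w\ge0])$ and $\varphi(w)=\sigma(X^\top w)$. For $w\sim\mathcal N(0,I_d)$, the limiting NTK and conjugate kernel are
$$\overline K=\mathbb E\,D(w)SD(w),\qquad \overline G=\mathbb E\,\varphi(w)\varphi(w)^\top .$$

**Assumption 2.2.** $\lambda:=\lambda_{\min}(\overline K)>0$. We write $\kappa=\|\overline K\|/\lambda$.

Both assumptions hold throughout. We have $\lambda\le\frac12$, $\max(1,N/d)\le\|X\|^2\le N$, and $\frac14\|X\|^2\le\|\overline K\|\le\frac12\|X\|^2$ (see Appendix B.1).

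If $v_i,w_i$ are the columns of $V_0,W_0$, then $J_0J_0^\top=K_0+G_0$, where
$$K_0=\sum_{i=1}^{2m}D(w_i)SD(w_i)\otimes v_iv_i^\top,\qquad G_0=\sum_{i=1}^{2m}\varphi(w_i)\varphi(w_i)^\top\otimes I_n .$$

## 3 RESULTS FOR GENERAL VECTOR RESPONSES

For scales $c_1,c_2>0$, we initialize
$$V_0=(c_1\Phi,-c_1\Phi),\qquad W_0=(c_2\Psi,c_2\Psi), \tag{2}$$
so that $F(\theta_0)=0$. The matrix $\Phi=(g_1,\dots,g_m)\in\mathbb R^{n\times m}$ is standard Gaussian and independent of $\Psi=(\psi_1,\dots,\psi_m)\in\mathbb R^{d\times m}$. In the **Gaussian initialization** of [NLW], $\Psi$ is standard Gaussian too.

**Theorem 3.1** (Rate of the limiting kernel). *Use the Gaussian initialization with*
$$m\ge C\frac{\|X\|^2}{\lambda}\Big(n+\log\frac N\delta\Big),\qquad \frac{c_1}{c_2}\ge\frac{\sqrt N}{\|X\|},\qquad c_1c_2\ge C\frac{\|X\|^3\sqrt{N\log m}}{m\lambda^2}. \tag{3}$$
*With probability at least $1-\delta$, training has complexity $\kappa$.*

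Compared with Theorems 3.1 and 3.2 of [NLW], this saves a factor $n$ in GD iterations, $\sqrt n$ in NAG iterations, and $N/\|X\|^2$ in width. It also removes their requirement $m\gtrsim1/\delta$.

For smaller widths we introduce the **twinned initialization**. Here $m$ is even and
$$\Psi=\big(\Psi_1,\ \rho\Psi_1+\sqrt{1-\rho^2}\,\Psi_2\big),$$
where $\Psi_1,\Psi_2\in\mathbb R^{d\times m/2}$ are independent standard Gaussian matrices and $\rho\in[0,1)$. Taking $\rho=0$ recovers the Gaussian initialization. The next two theorems allow any ratio of scales, which enters through
$$\omega=1+\frac{c_1^2\|X\|^2(m+n)}{c_2^2Nm}.$$
One can always choose $c_1$ so that $\omega\le2$. If $m\ge n$, the ratio $c_1/c_2=\sqrt N/\|X\|$ from (3) gives $\omega\le3$.

**Theorem 3.2** (Width independent of $n$, twinned). *Let $\Lambda=N\lambda^{-3}\log(2N)$ and $k_0=\lceil18\lambda^{-2}\log(2N)\rceil$. Use the twinned initialization with $\rho=1-1/k_0$ and*
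$$m\ge C\frac N\lambda\log\frac N\lambda\log\frac N\delta,\qquad c_2^2\ge \frac{C\Lambda\sqrt{Nm}}{\delta}.$$
*With probability at least $1-\delta$, training has complexity $\omega\Lambda$.*

When $n\ge d\lambda^{-2}\log(2N)$, we have $\Lambda\le4n\kappa$. In that range, the factor $n$ leaves the width of [NLW] with no loss in its rate.

**Theorem 3.3** (Linear width independent of $n$, Gaussian). *Let $\Lambda=(N/\lambda)^6$. Use the Gaussian initialization with*
$$m\ge C\,\frac{N+\log(1/\delta)}\lambda,\qquad c_2^2\ge \frac{C\Lambda\sqrt{Nm}}{\delta}.$$
*With probability at least $1-\delta$, training has complexity $\omega\Lambda$.*

Applying Theorem 3.1 for $n\le d$ and Theorem 3.3 for $n>d$ gives the following.

**Corollary 3.4** (Optimal parameter count). *Suppose $\|X\|^2=O(N/d)$, $\lambda=\Omega(1)$ and $n\ge\log N$. At suitable scales, a Gaussian-initialized network with $2m(n+d)=O(Nn)$ parameters has complexity $\operatorname{poly}(N)$ with probability at least $1-1/N$.*

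This count is optimal up to a constant, because a network with fewer than $Nn$ parameters interpolates only a null set of responses.

**Remark 3.5.** Our scale conditions differ from those of [NLW] and can be more demanding by polynomial factors, particularly in Theorems 3.2 and 3.3. For fixed $c_2$, both (3) and the conditions of [NLW] hold once $c_1$ is large enough. The ratio required in (3) never exceeds $\sqrt d$.

### 3.1 PROOF OVERVIEW FOR GENERAL RESPONSES

We first bound $L$ and $\mu$. We then show that both algorithms tolerate a Jacobian perturbation of order $\sqrt\mu$, and finally verify this tolerance near initialization. Appendix E combines the three steps.

#### 3.1.1 INITIAL CONDITION

[NLW] bounds the top of the spectrum using $v_iv_i^\top\preceq\|v_i\|^2I_n$, which loses a factor $n$. Comparing the Kronecker sum with a Wishart matrix avoids this loss.

**Lemma 3.6** (Spectrum of $K_0$). *Under the Gaussian initialization and the width condition in (3), with probability at least $1-\delta$,*
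$$c_1^2m\,\overline K\otimes I_n\preceq K_0\preceq3c_1^2m\,\overline K\otimes I_n .$$

**Lemma 3.7** (Norm bounds). *Under either initialization, with probability at least $1-2e^{-m/4}$,*
$$\|G_0\|\le8c_2^2mN,\qquad\|K_0\|\le10c_1^2\|X\|^2(m+n).$$

Since $\operatorname{rank}K_0\le md$, a width independent of $n$ must rely on $G_0$. Concentration applied directly to $\varphi(\psi_i)$ compares a squared norm of order $N$ with a covariance as small as $\lambda^3$. The difference between the features of two twins keeps this covariance, up to a logarithm, while its squared norm is only about $N\lambda^2$.

**Lemma 3.8** (Twinned features). *We have $\lambda_{\min}(\overline G)\ge c\lambda^3/\log(2N)$. With $\rho$ and $m$ as in Theorem 3.2, with probability at least $1-\delta$,*
$$\lambda_{\min}(G_0)\ge c\,c_2^2m\lambda^3/\log(2N).$$

For independent neurons we use an anti-concentration inequality whose probability does not depend on $N$ or $d$.

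**Lemma 3.9** (Small ball). *Let $a\in\mathbb R^N$, $f(w)=a^\top\varphi(w)$ and $w\sim\mathcal N(0,I_d)$. Then*
$$\mathbb P\big(|f(w)|\ge c\lambda N^{-9/4}\|f\|_{L^2}\big)\ge c\lambda .$$

**Lemma 3.10** (Independent features). *Under the Gaussian initialization, with $m$ as in Theorem 3.3, we have $\lambda_{\min}(G_0)\ge c\,c_2^2m\lambda^6N^{-5}$ with probability at least $1-\delta$.*

These five lemmas are proved in Appendix B.

#### 3.1.2 TRACKING THE RESIDUAL DYNAMICS

Let $r_t=F(\theta_t)-Y$ and $q=\sqrt{\mu/L}$. Written in terms of the residual and the rescaled momentum, the Lyapunov function of Nesterov (2013) is equivalent to the squared Euclidean norm up to absolute constants. As a result, NAG tolerates the same perturbation as GD.

**Proposition 3.11** (Dynamics). *Suppose $\mu>0$ and*
$$\|J(\theta)-J_0\|\le\frac{\sqrt\mu}{100}\quad\text{whenever}\quad\|\theta-\theta_0\|\le\frac{100\|Y\|_F}{\sqrt\mu}. \tag{4}$$

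*(a) GD satisfies $\|r_t\|^2\le(1-q^2/2)^t\|r_0\|^2$, and NAG satisfies $\|r_t\|\le6(1-q/4)^t\|r_0\|$.*

*(b) If $Y\ne0$ and $J_0J_0^\top Y=\mu Y$, then $\|r_t\|\le\|r_0\|/2$ requires $t\ge c/q^2$ for GD and $t\ge c/q$ for NAG.*

The proof is in Appendix C.

#### 3.1.3 CONTROLLING ERROR TERMS

Let $\mathcal F_j(\theta)$ be the set of neurons whose activation on $x_j$ differs between $\theta_0$ and $\theta$. The next bound, proved in Appendix D, involves only operator norms. This is what preserves $\|X\|^2$ in the final width.

**Lemma 3.12** (Jacobian shift). *For every $\theta$,*
$$\|J(\theta)-J_0\|\le\|X\|\Big(\|\theta-\theta_0\|+\max_j\big\|[V_0]_{:,\mathcal F_j(\theta)}\big\|\Big).$$

## 4 LOWER BOUNDS

On inputs that form a small cluster, most neurons act linearly. The remaining ones determine both the rank and the conditioning of the Jacobian.

**Theorem 4.1** (Two width thresholds). *For every $N\ge C$ and $\Delta\in(0,\frac12]$, there are unit inputs in dimension $d=1+\lceil16\log N\rceil$ with $c\Delta/\sqrt{\log N}\le\lambda\le2\Delta$ and the following property. For any $n,m,c_1,c_2,\rho$ and either initialization, with probability at least $0.9$:*

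*(a) If $m\le cN/(\lambda\log^2N)$, then $\mu=0$, and $\theta_0$ is a stationary point for some admissible $Y\neq0$. Moreover, for $Y$ outside a fixed null set, no network whose hidden neurons all lie within distance $c_2\Delta$ of their initial values interpolates $Y$.*

*(b) If $m\le cNn/(\lambda\log^2N)$, then either $\mu=0$ or*
$$L/\mu\ge Q_*:=\frac{cN}{\lambda^3\log^3N}.$$
*In the latter case there is an admissible $Y\ne0$ for which reducing the loss by a factor $4$ takes $\Omega(Q_*)$ iterations of GD and $\Omega(\sqrt{Q_*})$ iterations of NAG.*

Up to logarithms, part (a) matches the widths in Theorems 3.2 and 3.3, and part (b) matches the rate in Theorem 3.2. Since $\kappa\le N/\lambda$, part (b) also shows that for small $\lambda$ the rate of Theorem 3.1 requires width $\widetilde\Omega(Nn/\lambda)$. So in the worst case, one cannot have both the rate $\kappa$ and a width independent of $n$.

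The stationary and slow responses depend on the initialization. This matches the form of our upper bounds, which hold for all responses simultaneously. The proof is in Appendix F.

## 5 RESULTS FOR LOW-RANK RESPONSES

[NLW] initializes the output layer inside the column space of $Y$ and shows that training stays there. Using an orthonormal basis $U\in\mathbb R^{n\times r}$ of this space removes the dependence on the singular values of $Y$.

**Corollary 5.1.** *Let $V_0=(c_1U\Phi,-c_1U\Phi)$ with $\Phi\in\mathbb R^{r\times m}$ standard Gaussian, and take $L,\mu$ from the $r$-output network $(U^\top V_0,W_0)$. Then Theorem 3.1 holds for this $Y$ with $n$ replaced by $r$.*

*Proof.* Let $\widetilde{\mathcal L}$ be the loss with responses $U^\top Y$. At $V=U\widetilde V$ we have $\mathcal L=\widetilde{\mathcal L}$, $\nabla_V\mathcal L=U\nabla_{\widetilde V}\widetilde{\mathcal L}$ and $\nabla_W\mathcal L=\nabla_W\widetilde{\mathcal L}$. By induction, (1) reproduces the trajectory of the $r$-output problem, to which Theorem 3.1 applies. ∎

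## 6 CONCLUSION AND FUTURE DIRECTIONS

For worst-case inputs, kernel-regime training has two width thresholds, each located here up to logarithms. Convergence begins at $N/\lambda$, whatever the number of outputs, and the rate of the limiting NTK becomes available at $Nn/\lambda$. Between them the complexity is $\widetilde\Theta(N/\lambda^3)$.

We do not know whether independent neurons attain this intermediate rate, and the exponent in Theorem 3.3 is unlikely to be optimal. Our lower bounds also leave open whether large feature movement allows narrower networks.

# A PROBABILITY TOOLS

**Proposition A.1** (Gaussian concentration; Vershynin, 2010). *An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. If $\Gamma\in\mathbb R^{n\times k}$ is standard Gaussian, then*
$$\mathbb P\big(\|\Gamma\|>\sqrt n+\sqrt k+t\big)\le e^{-t^2/2},$$
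$$\mathbb P\Big(\|\Gamma\Gamma^\top-kI\|>C\big(\sqrt{k(n+t)}+n+t\big)\Big)\le2e^{-t}.$$

**Proposition A.2** (Matrix Chernoff; Tropp, 2012). *Let $Z$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$, and let $\nu_-,\nu_+$ be the extreme eigenvalues of $\mathbb EZ$. For $t\in(0,1)$,*
$$\mathbb P\big(\lambda_{\min}(Z)\le(1-t)\nu_-\big)\le Ne^{-t^2\nu_-/(2b)},\qquad \mathbb P\big(\|Z\|\ge(1+t)\nu_+\big)\le Ne^{-t^2\nu_+/(3b)}.$$

**Proposition A.3** (Uniform convergence). *Let $Q_1,\dots,Q_M$ be i.i.d. random quadratic forms on $\mathbb R^N$, with $M\ge C(N+\log(1/\delta))$. With probability at least $1-\delta$,*
$$\sup_{a\in\mathbb R^N}\Big|\tfrac1M\#\{k:Q_k(a)\ge0\}-\mathbb P(Q_1(a)\ge0)\Big|\le0.1 .$$

This is the inequality of Vapnik & Chervonenkis (1971). The sets $\{Q:Q(a)\ge0\}$ are defined by one polynomial inequality of bounded degree with $N$ parameters, so they have VC dimension $O(N)$ (Goldberg & Jerrum, 1995).

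# B PROOF FOR INITIALIZATION

### B.1 THE LIMITING KERNELS

For standard normal variables $z,z'$ with correlation $t$, the arc-cosine formulas (Cho & Saul, 2009) give
$$\mathsf k(t):=\mathbb E\sigma(z)\sigma(z')=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},\qquad \mathsf k'(t)=\mathbb P(z,z'\ge0)=\frac14+\frac{\arcsin t}{2\pi}.$$
Write $\mathsf k(t)=\sum_k\alpha_kt^k$. Then $\alpha_0=\frac1{2\pi}$, $\alpha_1=\frac14$, the other odd coefficients vanish, and
$$(2l+2)\alpha_{2l+2}=\frac{4^{-l}\binom{2l}l}{2\pi(2l+1)}\qquad(l\ge0).$$
Since $c\le\sqrt{2l+1}\,4^{-l}\binom{2l}l\le1$, we obtain
$$\overline G=\sum_k\alpha_kS^{\odot k},\qquad\overline K=\sum_kk\alpha_kS^{\odot k},\qquad\frac c{\sqrt i}\le\sum_{k>i}k\alpha_k\le\frac1{2\sqrt i}\quad(i\ge1). \tag{5}$$
Every $S^{\odot k}$ is positive semidefinite, so $\overline K\succeq S/4$. Also $\overline K\preceq\|X\|^2\,\mathbb ED(w)=\frac12\|X\|^2I$, and $\overline K_{jj}=\frac12$.

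**Lemma B.1** (Groups). *The set $[N]$ can be partitioned into groups of size one or two with the following properties. Each pair $\{j,l\}$ satisfies $\|x_j+x_l\|<\lambda/2$. Indices $j,l$ in different groups satisfy $\sqrt{1-S_{jl}^2}\ge\lambda/3$.*

*Proof.* Let $j\neq l$, and let $\vartheta$ be the angle between $x_j$ and $x_l$. Testing $\overline K$ on $e_j-e_l$ gives
$$\lambda\le\tfrac12-\overline K_{jl}=\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{2\pi}\le\|x_j-x_l\|.$$
By the triangle inequality, each $j$ has at most one $l$ with $\|x_j+x_l\|<\lambda/2$. Group these pairs and leave the other indices single. Across groups, both norms $\|x_j\pm x_l\|$ are at least $\lambda/2$, and one is at least $\sqrt2$. Half their product equals $\sqrt{1-S_{jl}^2}$. ∎

### B.2 PROOF OF LEMMA 3.6

**Lemma B.2.** *Let $B_1,\dots,B_m$ be fixed positive semidefinite $N\times N$ matrices with $\|B_i\|\le b$ and $\|\sum_iB_i\|\le2$. Let $Z_i=g_ig_i^\top-I_n$ for independent $g_i\sim\mathcal N(0,I_n)$, and let $\ell=n+\log(N/\delta)$. With probability at least $1-\delta$,*
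$$\Big\|\sum_iB_i\otimes Z_i\Big\|\le C\big(\sqrt{b\ell}+b\ell\big).$$

*Proof.* Let $M=\lceil2/b\rceil$, so that $\|\sum_iB_i^2\|\le2b\le Mb^2$. For even $p$, Wick's formula gives
$$\mathbb E\operatorname{tr}(Z_{i_1}\cdots Z_{i_p})=\sum_\pi \nu_\pi\,\mathbb 1\big[(i_1,\dots,i_p)\text{ is constant on the blocks of }P_\pi\big].$$
Here $\pi$ ranges over pairings of the $2p$ Gaussian factors that never pair the two factors at the same position. The partition $P_\pi$ of $[p]$ consists of the connected components induced by $\pi$, so its blocks have size at least two. The weight $\nu_\pi\ge0$ counts compatible coordinate indices and does not depend on $i_1,\dots,i_p$. Hence
$$\mathbb E\operatorname{tr}\Big(\sum_iB_i\otimes Z_i\Big)^p=\sum_\pi\nu_\pi\operatorname{tr}\Sigma_{P_\pi},$$
where $\Sigma_P$ is the sum of $B_{i_1}\cdots B_{i_p}$ over index sequences constant on the blocks of $P$.

To bound $\Sigma_P$, attach a tensor factor $\mathbb R^m$ to each block. For position $k$, let $T_k=\sum_iB_i\otimes E_{k,i}$, where $E_{k,i}$ acts only on the factor of the block containing $k$. It equals $e_1e_i^\top$ if $k$ is first in its block, $e_ie_1^\top$ if $k$ is last, and $e_ie_i^\top$ otherwise. Then
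$$T_1\cdots T_p=\Sigma_P\otimes(e_1e_1^\top)^{\otimes|P|}.$$
At first and last positions, $\|T_k\|=\|\sum_iB_i^2\|^{1/2}\le b\sqrt M$. At the others, $\|T_k\|\le b$. Therefore $\|\Sigma_P\|\le b^pM^{|P|}$.

The same expansion with $M$ scalar coefficients equal to $1$ gives $\sum_\pi\nu_\pi M^{|P_\pi|}=\mathbb E\operatorname{tr}(\Gamma\Gamma^\top-MI)^p$ for a standard Gaussian $\Gamma\in\mathbb R^{n\times M}$. Integrating the tail bound in Proposition A.1 yields
$$\mathbb E\Big\|\sum_iB_i\otimes Z_i\Big\|^p\le Nb^p\,\mathbb E\operatorname{tr}(\Gamma\Gamma^\top-MI)^p\le Nn\Big[Cb\big(\sqrt{M(n+p)}+n+p\big)\Big]^p .$$
Take the least even $p\ge\log(Nn/\delta)$ and apply Markov's inequality, using $n+p\le C\ell$ and $bM\le2+b$. ∎

*Proof of Lemma 3.6.* Set $B_i=m^{-1}\overline K^{-1/2}D(\psi_i)SD(\psi_i)\overline K^{-1/2}$. Then $\mathbb E\sum_iB_i=I$ and $\|B_i\|\le b:=\|X\|^2/(m\lambda)$. The width condition makes $b(n+\log(N/\delta))$ smaller than any prescribed absolute constant.

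Proposition A.2 gives $\|\sum_iB_i-I\|\le\frac14$ with probability at least $1-\delta/2$. Conditionally on such a $\Psi$, Lemma B.2 gives $\|\sum_iB_i\otimes Z_i\|\le\frac14$ with probability at least $1-\delta/2$. Thus $\frac12I\preceq\sum_iB_i\otimes g_ig_i^\top\preceq\frac32I$. Multiply on both sides by $\overline K^{1/2}\otimes I_n$ and scale by $2c_1^2m$. ∎

### B.3 PROOF OF LEMMA 3.7

We have $\|G_0\|\le2c_2^2\|X^\top\Psi\|_F^2$. The variable $\|X^\top\Psi\|_F$ has mean at most $\sqrt{mN}$ and is $\sqrt{2N}$-Lipschitz in the underlying standard Gaussians. It therefore exceeds $2\sqrt{mN}$ with probability at most $e^{-m/4}$.

Since $D(w)SD(w)\preceq\|X\|^2I$, we have $\|K_0\|\le2c_1^2\|X\|^2\|\Phi\|^2$. With probability at least $1-e^{-m/2}$, $\|\Phi\|^2\le(2\sqrt m+\sqrt n)^2\le5(m+n)$. ∎

### B.4 PROOF OF LEMMA 3.8

For $k\ge k_0$ and $j,l$ in different groups, Lemma B.1 gives $|S_{jl}|^k\le e^{-k\lambda^2/18}\le1/(2N)$. Bounding row sums gives $\|S^{\odot k}\|\le3$. By (5),
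$$\sum_{k\le k_0}k\alpha_kS^{\odot k}\succeq\Big(\lambda-\frac3{2\sqrt{k_0}}\Big)I\succeq\frac\lambda2I .$$
Let $\psi,\psi'$ be twins, that is, columns $i$ and $i+m/2$ of $\Psi$. Put $\chi=\varphi(\psi)-\varphi(\psi')$. Since $1-\rho^k\ge k/(2k_0)$ for $k\le k_0$,
$$2\overline G\succeq\mathbb E\chi\chi^\top=2\sum_k\alpha_k(1-\rho^k)S^{\odot k}\succeq\frac\lambda{2k_0}I .$$
This proves the first claim.

Next, $\psi-\psi'\sim\mathcal N(0,\frac2{k_0}I)$ and $\sigma$ is $1$-Lipschitz. So $\|\chi\|^2\le\frac{2N}{k_0}\zeta$, where $\zeta$ is an average of $N$ squared standard normal variables. Jensen's inequality gives $\mathbb Ee^{\zeta/4}\le\sqrt2$, and hence $\mathbb E\zeta\mathbb 1[\zeta>t]\le12e^{-t/8}$. With $t=8\log(96N/\lambda)$,
$$\mathbb E\,\chi\chi^\top\mathbb 1[\zeta\le t]\succeq\frac\lambda{4k_0}I,\qquad\|\chi\|^2\mathbb 1[\zeta\le t]\le\frac{2Nt}{k_0}.$$
Apply Proposition A.2 to these truncations for the $m/2$ independent pairs. Except with probability $N\exp(-m\lambda/(128Nt))\le\delta$,
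$$\sum_{i\le m/2}\chi_i\chi_i^\top\succeq\frac{m\lambda}{16k_0}I.$$
Finally, $\chi\chi^\top\preceq2\varphi(\psi)\varphi(\psi)^\top+2\varphi(\psi')\varphi(\psi')^\top$. Therefore $\lambda_{\min}(G_0)\ge c_2^2m\lambda/(16k_0)$. ∎

### B.5 PROOF OF LEMMA 3.9

We take a random second difference of $f$, with a step chosen so that a single group dominates with probability of order $\lambda$.

**Step 1: second differences.** Let $w,u$ be independent standard Gaussian vectors. For $h\in(0,1]$, set $Z(z)=\sigma(h|u^\top z|-|w^\top z|)$, which is even in $z$. Then
$$f(w+hu)+f(w-hu)-2f(w)=\sum_ja_jZ(x_j)=\sum_I\xi_I, \tag{6}$$
where $I$ ranges over the groups of Lemma B.1 and $\xi_I=\sum_{j\in I}a_jZ(x_j)$.

For $I=\{j,l\}$, put $z_1=x_j$, $z_2=-x_l$ and $a_I^\pm=(a_j\pm a_l)/2$. For $I=\{j\}$, put $z_1=z_2=x_j$, $a_I^+=a_j/2$ and $a_I^-=0$. Write $Z_i=Z(z_i)$ and $\Delta_I=\|z_1-z_2\|\le\frac14$. In both cases $\xi_I=a_I^+(Z_1+Z_2)+a_I^-(Z_1-Z_2)$. Define
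$$s_I(h)=|a_I^+|h+|a_I^-|\min(\Delta_I,h).$$

**Step 2: upper bounds.** For distinct groups $I,I'$ and $s_I=s_I(h)$, we claim
$$\mathbb P(\xi_I\ne0)\le Ch,\qquad\mathbb E\xi_I^2\le Chs_I^2, \tag{7}$$
$$\mathbb P(\xi_I\ne0,\ \xi_{I'}\ne0)\le Ch^2/\lambda,\qquad\mathbb E|\xi_I|\mathbb 1[\xi_{I'}\ne0]\le Cs_Ih^2/\lambda. \tag{8}$$
Let $P$ project onto the span of the at most four inputs involved, and set $H=\|Pu\|+\|Pw\|$. Then $0\le Z_i\le hH$ and $|Z_1-Z_2|\le\Delta_IH$, so $|\xi_I|\le2s_IH$. Moreover, $\xi_I\ne0$ forces $|w^\top x_j|\le h\|Pu\|$ for some $j\in I$.

In dimension at most four, the standard Gaussian density times $1+\|\cdot\|^2$ is bounded by a constant times the density of $\mathcal N(0,2I)$. Under the latter law, a slab $\{|w^\top x_j|\le t\}$ has mass at most $Ct$. Two such slabs from different groups intersect in mass at most $Ct^2/\lambda$, because their planar cross-section has area $4t^2/\sqrt{1-S_{jl}^2}$. Taking $t=h\|Pu\|$ and integrating over $u$ proves (7) and (8).

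**Step 3: a lower bound for one group.** An orthogonal map exchanging $z_1,z_2$ preserves the law of $(w,u)$ and exchanges $Z_1,Z_2$. By the triangle inequality,
$$\mathbb E|\xi_I|\ge\max\big\{|a_I^+|\,\mathbb E(Z_1+Z_2),\ |a_I^-|\,\mathbb E|Z_1-Z_2|\big\}.$$
The event $\{|u^\top z_1|\ge1,\ |w^\top z_1|\le h/2\}$ shows that $\mathbb EZ_1\ge ch^2$.

If $\Delta_I>0$, write $z_2=(1-\Delta_I^2/2)z_1+be$, with a unit vector $e\perp z_1$ and $b\ge\Delta_I/2$. The event $\{0\le w^\top z_1\le h,\ w^\top e\ge4\}$ has probability at least $ch$, and on it $w^\top z_2\ge w^\top z_1+\Delta_I$.

Now $\mathbb E_uZ_i=h\,\zeta(|w^\top z_i|/h)$, where $\zeta(x)=\mathbb E\sigma(|g|-x)$ for $g\sim\mathcal N(0,1)$. This function is decreasing, with $\zeta'\le-c$ on $[0,2]$. On the event above, it follows that $\mathbb E_u(Z_1-Z_2)\ge c\min(\Delta_I,h)$. Altogether, $\mathbb E|\xi_I|\ge chs_I$.

For $s_I>0$ and any $c_0>0$, (7) and the Cauchy–Schwarz inequality give
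$$chs_I\le Cc_0hs_I+s_I\sqrt{Ch\,\mathbb P(|\xi_I|\ge c_0s_I)} .$$
Hence, for a small absolute constant $c_0$,
$$\mathbb P(|\xi_I|\ge c_0s_I)\ge c_0h. \tag{9}$$

**Step 4: choosing the step.** Let $c_*\in(0,1)$ be an absolute constant, to be fixed in Step 5. For $l$ between $1$ and the number of groups, put $h_l=c_*\lambda/l$, and let $t_l$ be the $l$-th largest of the numbers $s_I(h_l)$. Choose $k$ maximizing $k^{9/4}t_k$.

The ratio $s_I(h)/h$ is nonincreasing in $h$. So for $l\ge i$, the $l$-th largest of the $s_I(h_i)$ is at most
$$(l/i)\,t_l\le(l/i)(k/l)^{9/4}t_k.$$
Let $\mathcal T$ consist of $k$ groups with the largest $s_I(h_k)$. Summing this bound with $i=k$ and with $i=1$ gives
$$\sum_{I\notin\mathcal T}s_I(h_k)\le4kt_k,\qquad\sum_Is_I(h_1)\le5N^{9/4}t_k. \tag{10}$$
The even part of $f$ is $f_{\rm ev}(w)=\frac12\sum_ja_j|w^\top x_j|$. Grouping its terms gives
$$\|f_{\rm ev}\|_{L^2}\le\sum_I\big(|a_I^+|+|a_I^-|\Delta_I\big)\le\sum_Is_I(h_1)/h_1 .$$
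Consequently,
$$t_k\ge\tfrac15c_*\lambda N^{-9/4}\|f_{\rm ev}\|_{L^2}. \tag{11}$$

**Step 5: isolating one group.** Suppose $t_k>0$ and take $h=h_k$. For $I\in\mathcal T$, let $E_I$ be the event on which
$$|\xi_I|\ge c_0t_k,\qquad\xi_{I'}=0\ \text{ for all }I'\in\mathcal T\setminus\{I\},\qquad\sum_{I'\notin\mathcal T}|\xi_{I'}|\le c_0t_k/2 .$$
By (8), (9), (10) and Markov's inequality,
$$\mathbb P(E_I)\ge c_0h-\frac{Ckh^2}\lambda-\frac{8Ckh^2}{c_0\lambda}\ge\frac{c_0h}2,$$
provided that $kh/\lambda=c_*$ is small enough. The $k$ events $E_I$ are disjoint. Thus (6) has magnitude at least $c_0t_k/2$ with probability at least $c_0c_*\lambda/2$.

When that happens, one of $|f(w)|$ and $|f(w\pm hu)|$ is at least $c_0t_k/8$. By homogeneity, $f(w\pm hu)$ has the law of $\sqrt{1+h^2}\,f(w)$. Therefore
$$\mathbb P\big(|f(w)|\ge c_0t_k/16\big)\ge c_0c_*\lambda/6 .$$
With (11), this proves the lemma when $\|f_{\rm ev}\|_{L^2}\ge\frac12\|f\|_{L^2}>0$.

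Otherwise the odd part $f_{\rm odd}(w)=\frac12w^\top Xa$ has norm at least $\frac12\|f\|_{L^2}$. It is Gaussian, so $|f_{\rm odd}(w)|\ge\frac12\|f\|_{L^2}$ with probability at least $0.3$. Since $\max(|f(w)|,|f(-w)|)\ge|f_{\rm odd}(w)|$, the same bound holds for $|f(w)|$ with probability at least $0.15$. ∎

### B.6 PROOF OF LEMMA 3.10

Let $p=c\lambda$ and $t=c\lambda N^{-9/4}$ be as in Lemma 3.9. From $[m]$, form $M=\lfloor m/\lceil1/p\rceil\rfloor\ge cm\lambda$ disjoint blocks of size $\lceil1/p\rceil$. For block $k$, define
$$Q_k(a)=\sum_{i\in\text{block }k}\big(a^\top\varphi(\psi_i)\big)^2-t^2a^\top\overline Ga .$$
Lemma 3.9 gives $\mathbb P(Q_k(a)\ge0)\ge1-1/e>0.6$ for each $a$. By Proposition A.3, with probability at least $1-\delta$, every $a$ satisfies $Q_k(a)\ge0$ in at least half of the blocks. Then
$$\sum_{i\le m}\varphi(\psi_i)\varphi(\psi_i)^\top\succeq\tfrac12Mt^2\,\overline G\succeq cm\lambda^3N^{-9/2}\,\overline G .$$
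The first claim of Lemma 3.8 and $\log(2N)\le C\sqrt N$ finish the proof. ∎

# C PROOF FOR DYNAMICS

We prove Proposition 3.11. Along a line segment in parameter space, each preactivation is affine. It either vanishes at most once, or vanishes identically along with its derivative. Hence
$$F(\theta')-F(\theta)=\overline J(\theta,\theta')(\theta'-\theta),\qquad\overline J(\theta,\theta')=\int_0^1J\big(\theta+s(\theta'-\theta)\big)\,ds. \tag{12}$$
Let $\mathcal B$ be the ball in (4). Set $A=\sqrt\eta J_0$, $A_t=\sqrt\eta J(\theta_t)$ and $\overline A_t=\sqrt\eta\,\overline J(\theta_t,\theta_{t+1})$. Then $q^2I\preceq AA^\top\preceq I$. If $\theta_t\in\mathcal B$, then $\|A_t-A\|\le0.01q$. If also $\theta_{t+1}\in\mathcal B$, then $\|\overline A_t-A\|\le0.01q$.

### C.1 GRADIENT DESCENT

Let $\gamma_t=A_t^\top r_t$, so that $\theta_{t+1}=\theta_t-\sqrt\eta\gamma_t$ and $r_{t+1}=r_t-\overline A_t\gamma_t$. If $\theta_t,\theta_{t+1}\in\mathcal B$, then $\|\gamma_t\|\ge0.99q\|r_t\|$ and
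$$\|r_{t+1}\|^2\le\|r_t\|^2-2\|\gamma_t\|^2+0.04q\|r_t\|\|\gamma_t\|+1.01^2\|\gamma_t\|^2\le\|r_t\|^2-0.9\|\gamma_t\|^2. \tag{13}$$
This gives the stated contraction, as well as $\|r_t\|-\|r_{t+1}\|\ge q\|\gamma_t\|/3$.

If $\theta_0,\dots,\theta_t\in\mathcal B$, summing the last inequality over the earlier steps yields
$$\|\theta_{t+1}-\theta_0\|\le\sqrt\eta\,(3/q+1.01)\|r_0\|\le5\|r_0\|/\sqrt\mu .$$
By induction, all iterates lie in $\mathcal B$.

### C.2 NESTEROV'S METHOD

Define $u_t=\eta^{-1/2}(\theta_t-\theta_{t-1}+\eta\nabla\mathcal L(\theta_{t-1}))$ and $d_t=\eta^{-1/2}(\theta_{t+1}-\theta_t)$. Then $u_0=A^\top r_0$, and (1) becomes
$$u_{t+1}=\beta(u_t-A_t^\top r_t),\qquad d_t=u_{t+1}-A_t^\top r_t,\qquad r_{t+1}=r_t+\overline A_td_t, \tag{14}$$
where $\beta=(1-q)/(1+q)$. With $A^+$ the pseudoinverse, set
$$\|(r,u)\|_*^2=\|r-Au\|^2+\|qA^+r+u\|^2 .$$
In the coordinates of a singular value $s\in[q,1]$, this is the squared norm of the image of $(r,u)$ under $\left(\begin{smallmatrix}1&-s\\q/s&1\end{smallmatrix}\right)$. That matrix has norm at most $2$ and determinant at least $1$. On $\ker A$ the norm is Euclidean. Thus $\frac12\|\cdot\|\le\|\cdot\|_*\le2\|\cdot\|$.

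First replace $A_t$ and $\overline A_t$ by $A$ in (14), and call the resulting map $(r,u)\mapsto(r',u')$. In the coordinates of $s$, write $r=sx$. Then
$$r'-su'=s(1-s^2)x,\qquad qr'/s+u'=(q-s^2)x+(1-q)u .$$
Expanding the squares gives
$$(1-q)\|(r,u)\|_*^2-\|(r',u')\|_*^2=(1-q)(s^2+q)u^2+\big[q(s^2-q^2)+s^4(1-s^2)\big]x^2\ge0 .$$
On $\ker A$ we have $u'=\beta u$ with $\beta^2\le1-q$. The unperturbed map therefore contracts $\|\cdot\|_*$ by a factor $\sqrt{1-q}\le1-q/2$.

Let $e_t=\|(r_t,u_t)\|$. We prove by induction that $\theta_t\in\mathcal B$ and
$$\|(r_t,u_t)\|_*\le(1-q/4)^t\|(r_0,u_0)\|_*.$$
Since $e_0\le\sqrt2\|r_0\|$, this implies $e_t\le6(1-q/4)^t\|r_0\|$, which gives the claimed rate.

Assume both statements up to time $t$. Then $\|d_i\|\le\|u_i\|+2.02\|r_i\|\le3e_i$ for $i\le t$, so
$$\|\theta_{t+1}-\theta_0\|\le18\sqrt\eta\,\|r_0\|\sum_{i\ge0}(1-q/4)^i=72\|r_0\|/\sqrt\mu .$$
Hence $\theta_{t+1}\in\mathcal B$. Relative to the unperturbed map, the errors in $u_{t+1}$, $d_t$ and $r_{t+1}$ are at most $0.01qe_t$, $0.02qe_t$ and $0.05qe_t$, respectively. The error in $(r_{t+1},u_{t+1})$ thus has $*$-norm at most $0.12qe_t\le0.24q\|(r_t,u_t)\|_*$. Since $1-q/2+0.24q\le1-q/4$, the induction closes.

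### C.3 THE SLOW DIRECTION

In the setting of part (b), $\|r_t\|\le\|Y\|_F/2$ implies $\langle Y,F(\theta_t)\rangle\ge\|Y\|_F^2/2$. On the other hand, (4) and (12) give
$$\langle Y,F(\theta_t)\rangle\le1.01\sqrt\mu\,\|Y\|_F\|\theta_t-\theta_0\|.$$
So $\|\theta_t-\theta_0\|\ge c\|Y\|_F/\sqrt\mu$. For GD, (13) and Cauchy–Schwarz bound this distance above by $\sqrt{\eta t/0.9}\,\|Y\|_F$. For NAG it is at most $18\sqrt\eta\,t\|Y\|_F$. Rearranging proves (b). ∎

# D PROOF FOR JACOBIAN SHIFT

We prove Lemma 3.12. With $M=\mathbb 1[W^\top X\ge0]$ and $M_0=\mathbb 1[W_0^\top X\ge0]$, the matrix $(J(\theta)-J_0)[\dot V,\dot W]$ equals
$$\dot V\big(\sigma(W^\top X)-\sigma(W_0^\top X)\big)+(V-V_0)(M\odot\dot W^\top X)+V_0\big((M-M_0)\odot\dot W^\top X\big).$$
The first two terms together have Frobenius norm at most
$$\|X\|\big(\|\dot V\|_F\|W-W_0\|_F+\|V-V_0\|_F\|\dot W\|_F\big)\le\|X\|\,\|\theta-\theta_0\|\,\|(\dot V,\dot W)\| .$$
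Column $j$ of the third term has norm at most $\|[V_0]_{:,\mathcal F_j(\theta)}\|\,\|\dot W^\top x_j\|$. Sum the squares over $j$ and use $\|\dot W^\top X\|_F\le\|X\|\|\dot W\|_F$. ∎

# E PROOF FOR CONVERGENCE

Recall that $\|Y\|_F\le\sqrt N$. If $\mu\ge\mu_0>0$, then (4) holds for every admissible $Y$ as soon as
$$\|J(\theta)-J_0\|\le\sqrt{\mu_0}/100\quad\text{for all}\quad\|\theta-\theta_0\|\le R:=100\sqrt{N/\mu_0}. \tag{15}$$
In that case Proposition 3.11 gives complexity $L/\mu$. We apply the initialization lemmas with $\delta/4$ in place of $\delta$. Each width condition also ensures $2e^{-m/4}\le\delta/4$ in Lemma 3.7.

### E.1 PROOF OF THEOREM 3.1

Lemmas 3.6 and 3.7 give $\mu\ge\mu_0:=c_1^2m\lambda$ and
$$L\le3c_1^2m\|\overline K\|+8c_2^2mN\le35c_1^2m\|\overline K\|,$$
where we used $c_2^2N\le c_1^2\|X\|^2\le4c_1^2\|\overline K\|$. So $L/\mu\le35\kappa$, and it remains to verify (15).

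Put $s=m\lambda/(1600\|X\|)^2$, $\tau=s/m$ and $k=\lfloor s/\log m\rfloor$. The width condition gives $m\ge3$ and $s\ge\max\{n,3\log(12N/\delta)\}$. Let $\mathcal N_j=\{i\in[m]:|\psi_i^\top x_j|\le\tau\}$. Outside an event of probability at most $3Ne^{-s/3}\le\delta/4$, the following bounds hold.

1. For all $j$, $|\mathcal N_j|\le2s$. This is the scalar Chernoff bound, since $\mathbb E|\mathcal N_j|\le s$.
2. For all $j$, $\|\Phi_{:,\mathcal N_j}\|\le4\sqrt s$. This is Proposition A.1 with $t=\sqrt s$, since $\mathcal N_j$ is independent of $\Phi$.
3. For all $U\subseteq[m]$ with $|U|\le k$, $\|\Phi_{:,U}\|\le4\sqrt s$. This is Proposition A.1 with $t=2\sqrt s$ and a union bound over at most $m^k\le e^s$ sets of size $k$.

The condition on $c_1c_2$ in (3) gives $R\le c_2\tau\sqrt{s/\log m}$. So if $\|\theta-\theta_0\|\le R$, at most $k$ hidden neurons have moved by more than $c_2\tau$. Every other neuron in $\mathcal F_j(\theta)$ is one of the two copies of an index in $\mathcal N_j$.

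Thus $[V_0]_{:,\mathcal F_j(\theta)}$ is a column submatrix of $c_1(\Phi_{:,\mathcal N_j},\Phi_{:,U},-\Phi_{:,\mathcal N_j},-\Phi_{:,U})$ for some $U$ with $|U|\le k$. It follows that
$$\|X\|\,\big\|[V_0]_{:,\mathcal F_j(\theta)}\big\|\le8c_1\|X\|\sqrt s=\sqrt{\mu_0}/200 .$$
Finally, (3) implies $c_1^2\ge c_1c_2\ge C\|X\|\sqrt N/(m\lambda)$, so $\|X\|R\le\sqrt{\mu_0}/200$. Lemma 3.12 now gives (15). ∎

### E.2 PROOF OF THEOREMS 3.2 AND 3.3

Lemma 3.8 or Lemma 3.10, respectively, gives $\mu\ge\mu_0:=c\,c_2^2mN/\Lambda$. Lemma 3.7 gives $L\le10\omega c_2^2mN$. Hence $L/\mu\le C\omega\Lambda$ and $R\le C\sqrt{\Lambda/m}/c_2$.

Each $\psi_i^\top x_j$ is standard normal. By a union bound, with probability at least $1-\delta/4$, all of them exceed $\delta/(4mN)$ in magnitude. Since $\Lambda\ge N$, the condition on $c_2$ implies
$$R\le\frac{c_2\delta}{4mN}\qquad\text{and}\qquad\mu_0\ge10^4N .$$
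By the first inequality, no activation changes within distance $R$ of $\theta_0$. By the second, $\|X\|R\le\sqrt{\mu_0}/100$. Lemma 3.12 gives (15). ∎

# F PROOF FOR LOWER BOUNDS

We prove Theorem 4.1.

**The inputs.** Choose unit vectors $z_1,\dots,z_N\in\mathbb R^{d-1}$ with $|z_j^\top z_l|\le\frac12$ for $j\ne l$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability. Set $x_j=(\sqrt{1-\Delta^2},\Delta z_j)$.

Then $0\le S_{jl}\le1-\Delta^2/2$ for $j\ne l$. Diagonal dominance gives $S^{\odot k}\succeq I/2$ for $k\ge2\Delta^{-2}\log(2N)$, so (5) yields $\lambda\ge c\Delta/\sqrt{\log N}$. The proof of Lemma B.1 gives $\lambda\le\|x_1-x_2\|\le2\Delta$.

**Few neurons are nonlinear.** Write $\psi=(\psi^0,\psi')\in\mathbb R\times\mathbb R^{d-1}$. Call the neuron $c_2\psi$ *near* if $|\psi^0|\le2\Delta(\|\psi'\|+1)$, and *far* otherwise. A far neuron has the same nonzero sign on all inputs, even after moving a distance $c_2\Delta$. A near neuron satisfies $|\psi^\top x_j|\le3\Delta(\|\psi'\|+1)$ for all $j$. Conditioning on $\psi'$ gives
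$$\mathbb P(\text{near})\le C\Delta\sqrt d,\qquad\mathbb E\|\varphi(\psi)\|^2\mathbb 1[\text{near}]\le CN\Delta^3d^{3/2}. \tag{16}$$
Let $M$ be the number of near neurons. By Markov's inequality, with probability at least $0.95$,
$$M(d+1)\le Cm\lambda\log^2N,\qquad\sum_{i\text{ near}}\|\varphi(w_i)\|^2\le Cc_2^2mN\lambda^3\log^3N. \tag{17}$$

Let $\mathcal E=\{A\in\mathbb R^{n\times N}:AX^\top=0\}$. For large $N$ we have $d\le N/4$, so $\dim\mathcal E\ge3Nn/4$. The components of $J_0^\top A$ at neuron $i$ are $A\varphi(w_i)\in\mathbb R^n$ and $XD(w_i)A^\top v_i\in\mathbb R^d$. For a far neuron, $\varphi(w_i)\in\{0,X^\top w_i\}$ and $D(w_i)\in\{0,I\}$, so both components vanish on $\mathcal E$.

The same observation and (16) bound the trace of the form $\overline G$ on $\ker X$. They show that $\lambda_{\min}(\overline G)\le C\lambda^3\log^3N$ for these inputs, as claimed in Section 1.1.

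**Part (a).** For small $c$, (17) gives $M(d+1)\le N/4$, and hence $M(n+d)\le Nn/4$. The near neurons therefore impose too few linear conditions to make $J_0^\top$ injective on $\mathcal E$. So $\mu=0$. Taking for $Y$ a small nonzero element of the kernel gives $\nabla\mathcal L(\theta_0)=0$.

If every hidden neuron moves by at most $c_2\Delta$, the output has the form
$$BX+\sum_{i\le M_0}v_i'\,\sigma(w_i'^\top X),\qquad B\in\mathbb R^{n\times d},\quad M_0=\Big\lfloor\frac N{4(d+1)}\Big\rfloor .$$
These matrices form a locally Lipschitz image of a space of dimension at most $Nn/2$. This image is a fixed null set in $\mathbb R^{n\times N}$.

**Part (b).** Now (17) gives $Md\le Nn/4$. Impose on $\mathcal E$ the conditions $XD(w_i)A^\top v_i=0$ for all near neurons. The remaining subspace has dimension at least $Nn/2$, and on it
$$\|J_0^\top A\|^2=\sum_{i\text{ near}}\|A\varphi(w_i)\|^2 .$$
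The right side is a positive semidefinite form whose trace on $\mathbb R^{n\times N}$ is $n\sum_{i\text{ near}}\|\varphi(w_i)\|^2$. Dividing by $Nn/2$ and using (17) gives
$$\mu\le Cc_2^2m\lambda^3\log^3N .$$

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector. Testing $G_0$ on $\mathbf 1\otimes e_1$ and using subadditivity of $\sigma$ gives
$$L\ge\frac{2c_2^2}N\sum_{i\le m}\sigma(\psi_i^\top X\mathbf 1)^2 .$$
Here $\|X\mathbf 1\|^2\ge3N^2/4$, and at least $m/2$ of the $\psi_i$ are mutually independent. If $m$ exceeds an absolute constant, Chebyshev's inequality gives $L\ge c\,c_2^2mN$ with probability at least $0.95$. For smaller $m$ and large $N$, part (a) applies and $\mu=0$. This proves the dichotomy.

Finally, suppose $\mu>0$. Almost surely no initial preactivation vanishes, so $J$ is continuous at $\theta_0$. Condition (4) then holds when $Y$ is a sufficiently small eigenvector of $J_0J_0^\top$ for the eigenvalue $\mu$. Proposition 3.11(b) gives the iteration bounds. ∎
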